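# The Optimal Decay of Key Leakage for Gaussian Sources with an Untrusted Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the leakage of a private key can vanish when Alice, Bob and an untrusted helper observe $n$ samples of a scalar Gaussian source. The terminals may randomize, public messages take finitely many values, and leakage is measured on Alice's key. Hashing gives exponential decay, which we show is not the optimal order. If the helper sends $B\ge c_0n$ nats, with $c_0$ a sufficiently large constant, then leakage $e^{-\Omega(nB)}$ is achievable at every key rate more than two bits below capacity. Conversely, under a sign condition on the covariances, every interactive protocol of positive rate leaks at least $e^{-O(n(n+B))}$. When both results apply and the helper's rate is constant, the optimal leakage is therefore $e^{-\Theta(n^2)}$. The sign condition is sharp: whenever it fails, some positive rate is achievable with zero leakage. The achievability proof corrects a hash function by extrapolating the heat flow. The converse applies Cartan's minimum modulus theorem to the bias of the key.

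## I. Introduction

Key generation from correlated observations and public discussion goes back to Maurer [1] and to Ahlswede and Csiszár [2]. Csiszár and Narayan [3] characterized the capacity for private keys, which must also be hidden from terminals that take part in the discussion. Nitinawarat and Narayan [4] treated secret keys from Gaussian sources. Zhou [5] studied private keys from continuous sources with an untrusted helper.

A second line of work concerns the speed at which the leakage vanishes. Hayashi [6] and Hayashi and Tan [7] derived exponents for universal hashing, and Chou, Tan and Draper [8] derived secrecy exponents for key agreement. Zhou [5] extended the hashing bound to several terminals with continuous side information, and emphasized that it yields exponential decay. Lattice schemes for Gaussian sources were analyzed in [9]. At the other extreme, zero leakage is achievable in pairwise independent networks [10]. However, Rassouli and Gündüz [11] showed that nothing informative can be released about a Gaussian variable, from that variable alone, with zero leakage about a correlated one.

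In this paper, we ask whether exponential decay is the true order in the model of [5]. This model has a special feature: the party from whom the key is hidden is willing to speak, but can never describe her observation exactly. The question is how much secrecy each of her bits can buy. To the best of our knowledge, it has not been considered before.

### A. Main Contributions

Firstly, we construct a randomized correction of a hash function (Lemma 1). The bias of its output vanishes to order $\Omega(n)$ on a sphere of values of the side information. The helper then spends her bits on one number, the radius of that sphere. This gives leakage $e^{-\Omega(nB)}$ for $B\ge c_0n$ and rates more than two bits below capacity (Theorem 2).

Secondly, we prove a converse of the same order (Theorem 3). It allows any finite number of rounds and arbitrarily long messages from Alice and Bob. It applies at every positive rate for a class of sources that we call concordant, and above an explicit threshold for the others. It extends to the cellular model of [5].

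Thirdly, we show that the remaining sources admit zero leakage at a positive rate (Theorem 4), so the restriction in the converse is necessary.

### B. Organization of the Paper

Section II presents the corrected hash function, and Section III states the main results. Sections IV to VI contain their proofs, and Section VII concludes. The two supporting lemmas are proved in the appendix.

### Notation

Logarithms are natural, so two bits equal $\log4$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the standard bilinear form, and $U_{\mathcal K}$ for the uniform distribution on $\mathcal K$. The density of $\mathcal N(0,tI)$ is $\gamma_t$, and $\gamma=\gamma_1$ also denotes the standard Gaussian measure. The symbols $N,N',N''$ denote standard Gaussian variables or vectors, independent of each other and of the variables to which they are added. Matrices act on sequences letter by letter. Constants in $O(\cdot)$ may depend on the source, the rate and previously fixed constants, but never on the protocol or on $B$.

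## II. Output Statistics of Corrected Hash Functions

### A. Preliminary

Fix $\Delta\in(0,1]$ and partition $\mathbb R^n$ into cubes of side $\Delta$. A *random hash* $\chi:\mathbb R^n\to\mathcal H$ gives each cube an independent uniform label from a finite set $\mathcal H$. Let $\mathcal B_n=\{x:|x|^2\le1.01n\}$.

### B. Output Statistics

**Lemma 1.** *Suppose that $|\mathcal H|\Delta^n\le1.07^{n/2}$. With probability tending to one over $\chi$, there are channels $W_s$, $s\ge0$, from $\mathbb R^n$ to $\mathcal H$ with the following properties.*

1. *$W_s(\chi(x)|x)\ge1-o(1)$, uniformly in $s$ and $x\in\mathcal B_n$.*
2. *For all $l\in\mathcal H$ and $w\in\mathbb R^n$ with $\big||w|^2-s\big|\le1$,*
$$\Big|\mathbb E\,W_s(l|w+N)-\frac1{|\mathcal H|}\Big|\le\big||w|^2-s\big|^{n/2000}.\tag{1}$$

The proof is in Appendix A. It combines Richardson extrapolation with a doubly exponential concentration bound of the kind used by Cuff [12] for soft covering.

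By the first claim, the correction almost never changes the hash value, so it does not affect reconciliation. By the second, the output is exactly uniform whenever the mean of the input lies on a given sphere.

## III. Optimal Leakage for Gaussian Sources

### A. Private Key Generation with a Helper

Let $(X,Z,Y)$ be centered, jointly Gaussian scalars with nonsingular covariance. Alice, Bob and the helper Helen observe the i.i.d. sequences $X^n$, $Z^n$ and $Y^n$, respectively. The private key capacity is $C=I(X;Z|Y)$ [3], [5]. To exclude trivial cases, we assume that $C>0$ and that $Y$ is not independent of $(X,Z)$.

Each terminal has private randomness. The terminals speak in a fixed order for finitely many rounds, using finite alphabets, and $\mathbf F$ denotes the transcript. Helen *sends $B$ nats* if the product of her alphabet sizes is at most $e^B$. At the end, Alice and Bob output keys $K_A,K_B\in\mathcal K$. As in [5], the leakage is
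$$\mathsf D_n=D\big(P_{K_A\mathbf FY^n}\,\|\,U_{\mathcal K}\times P_{\mathbf FY^n}\big).$$

**Definition 1.** A sequence of protocols has *rate $R$* if $\frac1n\log|\mathcal K|\to R$ and $\Pr\{K_A\ne K_B\}\to0$.

**Theorem 2.** *Let $0<R<C-\log4$. There is a constant $c_0$ such that, for any $B_n\ge c_0n$, some sequence of protocols of rate $R$ in which Helen sends $B_n$ nats satisfies*
$$\mathsf D_n\le e^{-nB_n/5000}$$
*for all large $n$. Alice sends $O(n)$ nats and Bob is silent. The bound also holds for the Rényi divergence of order $\infty$.*

To state the converse, let $\sigma_{XY}$ be the covariance of $X$ and $Y$, and let $\sigma_{XY|Z}$ be their conditional covariance given $Z$.

**Definition 2.** The source is *discordant at Alice* if $\sigma_{XY}=0$ or $\sigma_{XY}\sigma_{XY|Z}<0$. It is *discordant at Bob* if the same holds with $X$ and $Z$ exchanged. Otherwise it is *concordant*.

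Apart from its boundary case, discordance is the sign reversal known as Simpson's paradox. Three independently corrupted observations of one Gaussian signal are concordant.

Scale $Y$ so that $Y=\alpha X+\beta Z+N$. If $\alpha\beta=0$, the source is a Markov chain, and it is concordant because $C>0$ forces $\sigma_{XZ}\neq0$. If $\alpha\beta\neq0$, rescale $X$ and $Z$ so that $\alpha=\beta=1$, and write
$$\mathrm{Cov}(X,Z|Y)^{-1}=\begin{pmatrix}p+r&r\\r&q+r\end{pmatrix}.\tag{2}$$
Then $\mathrm{Cov}(X,Z)^{-1}$ is the same matrix with $r-1$ in place of $r$. Inverting it shows that $(\sigma_{XY},\sigma_{ZY})$ is a positive multiple of $(q,p)$, while $\sigma_{XY|Z}$ and $\sigma_{ZY|X}$ are positive. Hence the source is discordant at Alice if and only if $q\le0$, and at Bob if and only if $p\le0$. At most one of these holds, since $p+q>0$.

For a concordant source, let $\bar R=0$. If $q\le0$, let
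$$R_0=\frac12\log\frac{p+r}{p},\qquad\bar R=\frac12\log\frac{p+r}{p+q}.$$
If $p\le0$, exchange $p$ and $q$ in these formulas. For a discordant source, the determinant $pq+r(p+q)$ of (2) is positive, which gives $0<R_0\le\bar R<2R_0$. A direct calculation also gives $\bar R<C$ unless $pq=0$.

**Theorem 3.** *For every $R>\bar R$ there is a constant $c$ such that every sequence of protocols of rate $R$ in which Helen sends $B_n$ nats satisfies*
$$\mathsf D_n\ge e^{-cn(n+B_n)}$$
*for all large $n$.*

**Theorem 4.** *If the source is discordant, some positive rate is achievable with $\mathsf D_n=0$. If it is discordant at Alice, every rate below $R_0$ is achievable with $\mathsf D_n=0$.*

The three theorems together give the following.

**Corollary 5.**

1. *If $\bar R<R<C-\log4$ and $B_n\ge c_0n$, the optimal leakage at rate $R$ is $e^{-\Theta(nB_n)}$. In particular, it is $e^{-\Theta(n^2)}$ when Helen speaks at a sufficiently large constant rate.*
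2. *Zero leakage is achievable at a positive rate if and only if the source is discordant.*

A few remarks are in order. Firstly, Rényi divergence is monotone in its order, so the first claim holds for every order in $[1,\infty]$. Secondly, the finiteness of Helen's messages matters. If she may add one real number to her $O(n)$ nats, the scheme of Theorem 2 has zero leakage. Thirdly, Theorem 2 concerns the secrecy of $K_A$. It does not assert that $K_B$ is equally secret, or that the error probability decays equally fast.

### B. Generalization to a Cellular Model

In the cellular model of [5], a base station observes $A_0^n$ and terminal $t\in\{1,\dots,T\}$ observes $A_t^n$. Each key must be hidden from all other terminals jointly.

**Corollary 6.** *Let $A_0,\dots,A_T$ be centered, jointly Gaussian scalars with nonsingular covariance. Fix $t$, and suppose that the regression of $(A_j)_{j\ne0,t}$ on $(A_t,A_0)$ has rank two. Then the key of terminal $t$ obeys the bound of Theorem 3 at every positive rate, where $B_n$ counts the nats sent by the terminals $j\ne0,t$.*

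To see this, merge those terminals into one helper. After an invertible linear map, her observation consists of $G(A_t,A_0)^{\mathsf T}+N$, with $G$ an invertible $2\times2$ matrix, and an independent part that acts as private randomness. Section V covers this case.

## IV. Proof of Theorem 2

### A. Coding Strategy

In this section, scale $X$ so that $\mathrm{Var}(X|Y)=1$. Write $\mathbb E[X|Y]=aY$ and $\mathbb E[X|Y,Z]=a_1Y+a_2Z$. The residual variance of the second estimate is $\sigma^2=e^{-2C}$.

Choose $\eta>0$ with $R+2\eta<C-\log4$, and then a sufficiently small $\Delta$. Let $\mathcal H=\mathcal K\times\mathcal M$, where
$$|\mathcal K|=\lceil e^{nR}\rceil,\qquad|\mathcal M|=\big\lceil(2\pi e)^{n/2}(\sigma e^{2\eta}/\Delta)^n\big\rceil.$$
Then $|\mathcal H|\Delta^n\le4(\pi e/8)^{n/2}$. Since $\pi e/8<1.07$, Lemma 1 applies for large $n$.

*Helen.* If $|Y^n|^2>2n\,\mathrm{Var}(Y)$, she announces failure. Otherwise, she rounds each coordinate to $\Delta\mathbb Z$, obtaining $\hat Y^n$, and computes $w=a(Y^n-\hat Y^n)$. For small $\Delta$ we have $|w|^2\le0.001n$. She announces $\hat Y^n$ and the number $s$ obtained by rounding $|w|^2$ down to a multiple of $e^{-B_n/2}$. This requires at most $e^{O(n)}(ne^{B_n/2}+1)$ messages, which is at most $e^{B_n}$ if $c_0$ is large.

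*Alice.* She passes $\tilde X=X^n-a\hat Y^n$ through $W_s$ and obtains $(K_A,M_A)\in\mathcal K\times\mathcal M$. She announces $M_A$. After a failure, she draws this pair uniformly instead.

*Bob.* He lists the cubes that meet the ball with center $(a_1-a)\hat Y^n+a_2Z^n$ and radius $\sigma e^{\eta/2}\sqrt n$. If exactly one listed cube has a label of the form $(k,M_A)$, he outputs that $k$. Otherwise he outputs an arbitrary key.

### B. Analysis of Error Probability in Key Agreement

Failure has vanishing probability. Given $Y^n$, the vector $\tilde X$ is distributed as $w+N$, so it lies in $\mathcal B_n$ with probability tending to one. By Lemma 1, Alice's output then equals $\chi(\tilde X)$ with probability tending to one.

The difference between $\tilde X$ and the center of Bob's ball is $a_1(Y^n-\hat Y^n)$ plus an $\mathcal N(0,\sigma^2I)$ vector. For small $\Delta$, the true cube is therefore listed with probability tending to one.

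All listed cubes lie in a ball of radius $\sigma e^\eta\sqrt n$. Comparing volumes, there are at most $e^{-\eta n}|\mathcal M|$ of them. Averaged over $\chi$, another listed cube shares the $\mathcal M$-label of the true cube with probability at most $e^{-\eta n}$. Hence some choice of $\chi$ satisfies Lemma 1 and has vanishing error probability.

### C. Analysis of Secrecy Requirement

Helen's message is a function of $Y^n$. By (1), for every value of $Y^n$, each value of $(K_A,M_A)$ has conditional probability within a factor $1\pm\epsilon$ of $1/|\mathcal H|$, where
$$\epsilon=|\mathcal H|e^{-nB_n/4000}=e^{O(n)-nB_n/4000}.$$
Thus $|\mathcal K|\Pr\{K_A=k|\mathbf F,Y^n\}\le(1+\epsilon)/(1-\epsilon)$ for every $k$. The divergence of order $\infty$, and hence $\mathsf D_n$, is at most $3\epsilon\le e^{-nB_n/5000}$ for large $n$. If $s=|w|^2$ exactly, then (1) gives zero leakage. ∎

## V. Proof of Theorem 3

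### A. Preliminaries

Call an entire function $L$ on $\mathbb C^\nu$ *$M$-small* if $|L(w)|\le e^{-M\nu}$ for all complex $w$ with $|w|\le M\sqrt\nu$.

**Lemma 7.** *Fix positive constants $g,M,\rho,\theta$. There is $M'$, independent of $\nu$, such that the following claims hold for every entire $L$ with $|L(w)|\le e^{g|\mathrm{Re}\,w|^2/2}$.*

1. *If $|L|\le e^{-M'\nu}$ on the real ball of radius $2M\sqrt\nu$, then $L$ is $M$-small.*
2. *Let $\mathcal E$ be a subset of the real ball of radius $\rho\sqrt\nu$ with $\gamma(\mathcal E)\ge e^{-\ell}$. If $|L|\le e^{-M'\nu(\nu+\ell)}$ on $\mathcal E$, then $L$ is $M$-small.*
3. *Let $\xi$ be a centered real Gaussian vector with covariance at most $\theta I$. If $L$ is $M'$-small, then $|\mathbb EL(w+i\xi)|\le e^{-M\nu}$ for all real $w$ with $|w|\le M\sqrt\nu$. If $\theta g<1$, the same holds for $\mathbb EL(w+\xi)$.*

The proof is in Appendix B. It uses Cartan's theorem [13] and the reduction to rays of Brudnyi and Ganzburg [14]. Related estimates for sublevel sets appear in [15].

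To cover Corollary 6, let $V=(X,Z)^{\mathsf T}$ and $Y=GV+N$, where $G\in\mathbb R^{m\times2}$ has rank $m\in\{1,2\}$. Put $\Lambda=\mathrm{Cov}(V|Y)^{-1}$. For a constant $\kappa$, the density of $(V^n,Y^n)$ at $v=(x,z)$ and $y$ is
$$\kappa^n\exp\big(-\tfrac12\langle v,\Lambda v\rangle+\langle y,Gv\rangle\big)\gamma(y).$$
Fix $\varepsilon>0$ with $\Lambda\succ\varepsilon I$. If $p$ and $q$ are defined and positive, also require $\varepsilon<\min\{p,q\}$.

Grouping the messages by sender gives
$$\Pr\{\mathbf F=f|x,z,y\}=a_f(x)b_f(z)h_f(y),$$
with all factors in $[0,1]$. Given the sources and the transcript, the two keys are independent, and their laws depend only on $(x,f)$ and $(z,f)$, respectively. Define
$$\phi_{f,k}(x)=a_f(x)\Big(\Pr\{K_A=k|x,f\}-\frac1{|\mathcal K|}\Big),$$
$$L_{f,k}(w)=\int\phi_{f,k}(x)b_f(z)\,e^{-\langle v,\Lambda v\rangle/2+\langle w,Gv\rangle}\,dv.$$
The signed measure $P_{K_A\mathbf FY^n}-U_{\mathcal K}\times P_{\mathbf FY^n}$ then has density
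$$\kappa^nh_f(y)\gamma(y)L_{f,k}(y).\tag{3}$$

Let
$$\mu_f^A=\int a_f(x)e^{-\varepsilon|x|^2/2}dx,\qquad\mu_f^B=\int b_f(z)e^{-\varepsilon|z|^2/2}dz,\qquad\mu_f=\mu_f^A\mu_f^B.$$
Transcripts with $\mu_f=0$ have probability zero and are ignored. Completing the square shows that $L_{f,k}/\mu_f$ satisfies the growth condition of Lemma 7, with $\nu=mn$ and $g=\|G(\Lambda-\varepsilon I)^{-1}G^{\mathsf T}\|$.

Choose $\rho$ so that the event $\mathcal T=\{|X^n|,|Z^n|,|Y^n|\le\rho\sqrt n\}$ has probability tending to one. Put
$$\bar h_f=\int_{|y|\le\rho\sqrt n}h_f(y)\gamma(y)\,dy,\qquad\pi_f=\mu_f\bar h_f.$$
We have $\sum_fa_fb_fh_f=1$. Replacing Helen's messages by uniform ones also gives $\sum_fa_fb_f\le e^{B_n}$. Therefore
$$\sum_f\pi_f\le e^{O(n)},\qquad\sum_f\mu_f\le e^{B_n+O(n)}.\tag{4}$$
Bounding the density on $\mathcal T$ gives
$$\Pr\{\mathbf F=f,\mathcal T\}\le e^{O(n)}\bar h_f\,\mu_f^A\int_{|z|\le\rho\sqrt n}b_f(z)\,dz\le e^{O(n)}\pi_f.\tag{5}$$

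### B. Converse Proof

Suppose that $\mathsf D_n<e^{-cn(n+B_n)}$ along a subsequence, where $c$ is a large constant chosen last. By Pinsker's inequality, (3) has total mass at most $\delta=\sqrt2\,e^{-cn(n+B_n)/2}$ in absolute value. We first show that the functions $L_{f,k}$ are small far beyond the set of observations consistent with $f$. We then derive a contradiction in two cases.

For a constant $\Gamma$, call $f$ *good* if
$$\bar h_f\ge e^{-B_n-\Gamma n},\tag{6}$$
$$\sum_k\int_{|y|\le\rho\sqrt n}h_f\,\gamma\,|L_{f,k}|\,dy\le\delta e^{\Gamma n}\pi_f,\tag{7}$$
$$\int_{|z|\le\rho\sqrt n}b_f(z)\,dz\ge e^{-\Gamma n}\mu_f^B.\tag{8}$$
By (4), the transcripts that violate (6) have total $\pi$-weight at most $e^{O(n)-\Gamma n}$. By (3), so do those that violate (7). If $f$ violates (8), the first inequality in (5) gives $\Pr\{\mathbf F=f,\mathcal T\}\le e^{O(n)-\Gamma n}\pi_f$. Thus we can fix $\Gamma$, independently of $c$, so that $\mathbf F$ is good with probability tending to one.

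For good $f$, let $\mathcal E_f$ be the set of $y$ with $|y|\le\rho\sqrt n$ and $\sum_k|L_{f,k}(y)|\le2\delta e^{\Gamma n}\mu_f$. By (7), Markov's inequality and (6),
$$\gamma(\mathcal E_f)\ge\int_{\mathcal E_f}h_f\gamma\,dy\ge\frac{\bar h_f}2\ge e^{-B_n-\Gamma n-1}.$$
The second claim of Lemma 7 now gives the following statement.

$(\ast)$ *For any prescribed $M$, if $c$ is large enough, then $L_{f,k}/\mu_f$ is $M$-small for all good $f$ and all $k$.*

**Case 1: $m=2$, or $\alpha\beta=0$, or the source is discordant.** Fix a row vector $A$ and let $Y'=AGV+N'$. Give the adversary $Y'^n$ in addition to $(\mathbf F,Y^n)$. Since $\mathbb Ee^{i\langle N,u\rangle}=e^{-|u|^2/2}$, the density (3) becomes
$$\kappa^nh_f(y)\gamma(y)\gamma(y')\,\mathbb EL_{f,k}\big(y+A^{\mathsf T}y'+iA^{\mathsf T}N\big).$$
Restrict to good $f$, $|y|\le\rho\sqrt n$ and $|y'|=O(\sqrt n)$. The excluded event depends only on the adversary's view and has vanishing probability.

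By $(\ast)$ and the third claim of Lemma 7, the expectation is at most $e^{-M_1n}\mu_f$ in modulus, where $M_1$ is as large as we wish. The remaining mass is thus at most $\kappa^n|\mathcal K|e^{-M_1n}\sum_f\pi_f$, which vanishes by (4). So $K_A$ is asymptotically uniform and independent of the enlarged view in total variation. Continuity of conditional entropy gives
$$H(K_A|\mathbf F,Y^n,Y'^n)\ge nR-o(n).$$

Next we use an auxiliary receiver, following Gohari and Anantharam [16]. For any $J$ jointly Gaussian with $(V,Y,Y')$,
$$\begin{aligned}H(K_A|\mathbf F,Y^n,Y'^n)&\le H(K_A|\mathbf F,Y^n,J^n)+I(K_A,\mathbf F;J^n|Y^n,Y'^n)\\&\le nI(X;Z|Y,J)+nI(V;J|Y,Y')+o(n).\end{aligned}$$
The first term is bounded using Fano's inequality and the fact that no public message increases $I(X^n;Z^n|Y^n,J^n)$. The second is bounded by data processing. Hence
$$R\le I(X;Z|Y,J)+I(V;J|Y,Y').\tag{9}$$

If $m=2$ or $\alpha\beta=0$, choose $A$ so that $AGV$ equals $\sqrt t\,X$ or $\sqrt t\,Z$, and take $J=Y'$. Conditioning on $Y'$ adds $t$ to one diagonal entry of $\Lambda$. The right side of (9) therefore tends to zero as $t\to\infty$.

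If $q\le0$, take $Y'=\sqrt t\,(X+Z)+N'$ and $J=\sqrt{-q}\,Z+N''$. Conditioning on $J$ replaces $q$ by $0$ in (2), so $I(X;Z|Y,J)=R_0$. Also $\mathrm{Var}(Z|Y,Y')\to1/(p+q)$ as $t\to\infty$, so
$$I(V;J|Y,Y')\to\frac12\log\frac p{p+q}.$$
The right side of (9) tends to $\bar R$. The case $p\le0$ is symmetric.

In each case, fixing a large $t$ before choosing $c$ contradicts the assumption on $R$.

**Case 2: $Y=X+Z+N$ and $p,q>0$.** Here $\Lambda=\mathrm{diag}(p,q)+rG^{\mathsf T}G$ with $G=(1,1)$. Define
$$\Phi_{f,k}(w)=\int\phi_{f,k}(x)e^{-p|x|^2/2+\langle w,x\rangle}dx,\qquad\Psi_f(w)=\int b_f(z)e^{-q|z|^2/2+\langle w,z\rangle}dz.$$
Gaussian averaging removes the term $rG^{\mathsf T}G$ and separates the two terminals:
$$\Phi_{f,k}(w)\Psi_f(w)=\mathbb EL_{f,k}(w+\sqrt r\,N).\tag{10}$$
Here $\sqrt r$ is imaginary if $r<0$. If $r>0$, then $\Lambda-\varepsilon I-rG^{\mathsf T}G\succ0$, which means $rg<1$. Hence the third claim of Lemma 7 applies to (10) for either sign of $r$.

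Fix any $M_2$, and consider good $f$ and real $w$ with $|w|\le2M_2\sqrt n$. By (8), $\Psi_f(w)\ge e^{-O(n)}\mu_f^B$. By $(\ast)$ and (10), $|\Phi_{f,k}(w)|\le e^{-M_3n}\mu_f^A$, where $M_3$ is as large as we wish. The function $\Phi_{f,k}/\mu_f^A$ satisfies the growth condition with constant $1/(p-\varepsilon)$. By the first claim of Lemma 7, it is $M_2$-small.

Now consider what Bob sees. The signed measure $P_{K_A\mathbf FZ^nY^n}-U_{\mathcal K}\times P_{\mathbf FZ^nY^n}$ has density
$$\kappa^nb_f(z)h_f(y)\gamma(y)\,e^{-(q+r)|z|^2/2+\langle y,z\rangle}\;\mathbb E\,\Phi_{f,k}\big(y-rz+\sqrt{-r}\,N\big).$$
The third claim of Lemma 7 applies again, because $p+r>\varepsilon$ gives $-r/(p-\varepsilon)<1$. For good $f$ and $|y|,|z|\le\rho\sqrt n$, the expectation is therefore at most $e^{-M_4n}\mu_f^A$ in modulus. We can make $M_4$ arbitrarily large through the choice of $M_2$. The mass of this region is at most
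$$|\mathcal K|\,e^{O(n)-M_4n}\sum_f\pi_f\to0,$$
and its complement has vanishing probability. Thus $K_A$ is asymptotically uniform and independent of $(\mathbf F,Z^n)$. It follows that $\Pr\{K_A=K_B\}\le1/|\mathcal K|+o(1)$, a contradiction. ∎

## VI. Proof of Theorem 4

### A. Exact Decoupling with Finite Messages

Suppose that $q\le0$, and let $J=\sqrt{-q}\,Z+N''$. Conditioning on $J$ replaces $q$ by $0$ in (2). Hence, given $J$, the variable $X$ is independent of $(S,Y)$, where $S=X+Z$.

Bob can reproduce this conditioning with a finite message $\hat J$. Consider the grid $\{\Delta i:i\in\mathbb Z,\ |i|\le\Delta^{-2}\}$. On observing $z$, he announces the grid point $j$ with probability
$$\frac{\Delta}{1+\Delta}\,\gamma(j-\sqrt{-q}\,z).$$
These probabilities sum to at most one, and he otherwise announces an erasure. The law of $(X,Z,Y)$ given $\hat J=j$ is exactly its law given $J=j$. The erasure probability vanishes as $\Delta\to0$. Bob does this independently for each letter.

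### B. Rates Below $R_0$

Alice divides the real line into $2^b$ intervals that are equiprobable for $X$ given $\hat J$, and lets $U\in\mathbb F_2^b$ index the one containing $X$. On an erasure she draws $U$ uniformly. Then $U$ is uniform and independent of $(\hat J,Y)$.

Helen announces a finite quantization $\hat Y$ of each letter. Alice announces a linear syndrome of $U^n$ at a rate just above $H(U|Z,\hat Y,\hat J)$, from which Bob recovers $U^n$ [17]. Her key consists of complementary linear coordinates of $U^n$. It is exactly uniform and independent of $(\mathbf F,Y^n)$.

The key rate is arbitrarily close to $I(U;Z,\hat Y|\hat J)$. As both quantizers are refined and then $\Delta\to0$, this approaches $I(X;Z,Y|J)=R_0$.

### C. Discordance at Either Terminal

By symmetry, it suffices to show that when $q\le0$, both $K_A$ and $K_B$ can have zero leakage at a positive rate.

Keep only the letters with $\hat J=0$, and fix $\tau>0$. The conditional density of $X\bmod2\tau$ is continuous and positive. By a further rejection step, whose outcome she announces, Alice makes $X\bmod2\tau$ exactly uniform. A positive fraction of the letters survives. On these letters $X$ is still independent of $(S,Y)$.

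Let $U=\lfloor X/\tau\rfloor\bmod2$ and $U'=\lfloor-Z/\tau\rfloor\bmod2$. Writing $\{\cdot\}$ for the fractional part, we have
$$U'=U\oplus E,\qquad E=\big\lfloor\{X/\tau\}-S/\tau\big\rfloor\bmod2.$$
The bit $U$ is uniform and independent of $(E,Y)$. Moreover, $\Pr\{E=1\}\le\mathbb E[\,|S|\mid\hat J=0]/\tau<1/2$ for large $\tau$.

Apply a binary linear code of positive rate to a fixed linear number of surviving letters. If too few survive, both terminals output fresh uniform keys. Otherwise, Alice announces the syndrome of her bits and takes complementary coordinates as $K_A$. Bob estimates the sequence of bits $E$ from its syndrome, corrects his bits, and takes the same coordinates as $K_B$.

Then $K_A$ is uniform and independent of the triple formed by $\mathbf F$, $Y^n$ and the bits $E$. Since $K_A\oplus K_B$ is a function of the bits $E$, the key $K_B$ is also uniform and independent of $(\mathbf F,Y^n)$. ∎

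## VII. Conclusion

For concordant Gaussian sources and positive rates more than two bits below capacity, we showed that the optimal leakage is $e^{-\Theta(nB)}$ once the helper sends $B\ge c_0n$ nats. For discordant sources, zero leakage is achievable at a positive rate, and the same converse holds above $\bar R$.

Three questions remain open. First, Theorem 2 says nothing about rates within two bits of capacity, and hence nothing about sources with $C\le\log4$. We do not know whether some loss of rate is necessary. Second, for a source that is discordant at Alice, the zero-leakage capacity lies in $[R_0,\bar R]$, which determines it only within a factor of two. Third, in the cellular model the side information is split among several terminals, none of which can compute the radius used in Section IV. We do not know whether Corollary 6 is tight there.

## Appendix

### A. Proof of Lemma 1

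For $l\in\mathcal H$, define
$$\varphi_l(x)=\mathbf 1\{x\in\mathcal B_n\}\Big(\mathbf 1\{\chi(x)=l\}-\frac1{|\mathcal H|}\Big),\qquad T_t\varphi=\frac{(\varphi\gamma)*\gamma_t}{\gamma}.$$
Since $\mathbb E\varphi(w+N)=e^{-|w|^2/2}\int\varphi(x)\gamma(x)e^{\langle w,x\rangle}dx$, we have
$$\mathbb E\,T_t\varphi(w+N)=e^{t|w|^2/2}\,\mathbb E\varphi(w+N).\tag{11}$$
Let $d=\lceil n/2000\rceil$, and let $t_j=\frac12-\frac j{100d}$ for $0\le j<d$.

*1) A uniform bound on $T_t\varphi_l$.* Completing the square gives $T_t\varphi(x)=\int\varphi(u)k_t(x,u)\,du$, where
$$k_t(x,u)=(2\pi t)^{-n/2}\exp\Big(\frac{t|u|^2}{2(1-t)}-\frac{|u-(1-t)x|^2}{2t(1-t)}\Big).$$
For $t\in[0.49,0.5]$ and every $x$,
$$\sup_{u\in\mathcal B_n}k_t(x,u)\le\Big(\frac{e^{1.01}}{2\pi t}\Big)^{n/2}\le0.9^{n/2},$$
$$\int_{\mathcal B_n}k_t(x,u)^2du\le\Big(\frac{e^{2.02}(1-t)}{4\pi t}\Big)^{n/2}\le0.9^{n/2}.$$

Put $\theta_n=0.99^{n/3}$. The hypothesis gives $|\mathcal H|\Delta^n0.9^{n/2}\le\theta_n^3$. For fixed $(x,t,l)$, the variable $|\mathcal H|T_t\varphi_l(x)$ is a sum over the cubes of independent centered terms. Each term is at most $\theta_n^3$ in modulus. By the Cauchy–Schwarz inequality on each cube, the total variance is also at most $\theta_n^3$. Bernstein's inequality yields
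$$\Pr\big\{|\mathcal H|\,|T_t\varphi_l(x)|>\theta_n\big\}\le2e^{-1/(3\theta_n)},$$
which is doubly exponentially small.

Note that $|\mathcal H|=e^{O(n)}$. Outside a ball of radius $O(\sqrt n)$, the formula for $k_t$ gives $|\mathcal H||T_t\varphi_l|\le\theta_n$ for every $\chi$. Also, $|\mathcal H|T_t\varphi_l$ has Lipschitz constant $e^{O(n)}$, so a net of $e^{O(n^2)}$ points controls it inside that ball. By the union bound, with probability tending to one,
$$\sup_x|T_{t_j}\varphi_l(x)|\le\frac{2\theta_n}{|\mathcal H|}\quad\text{for all }j\text{ and }l.\tag{12}$$

*2) Extrapolation to $t=0$.* Let $\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$. By Lagrange interpolation, $\sum_j\lambda_jP(t_j)=P(0)$ for every polynomial $P$ of degree less than $d$. Moreover,
$$\sum_j|\lambda_j|\le\sum_j\frac{(50d)^{d-1}}{j!\,(d-1-j)!}=\frac{(100d)^{d-1}}{(d-1)!}\le(100e)^d.$$
Applying Taylor's theorem to $t\mapsto e^{t\zeta/2}$ gives, for $|\zeta|\le1$ and large $n$,
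$$\Big|1-\sum_j\lambda_je^{t_j\zeta/2}\Big|\le\frac{2(100e)^d}{d!}|\zeta|^d\le|\zeta|^{n/2000}.\tag{13}$$

*3) The channel.* Let $\epsilon_n=2\theta_n(100e)^d$. Then $\epsilon_n\to0$, because
$$\frac{\log(100e)}{2000}<0.0029<0.0033<-\frac13\log0.99.$$
Define
$$W_s(l|x)=\frac1{|\mathcal H|}+(1-\epsilon_n)\Big(\varphi_l(x)-\sum_j\lambda_je^{-t_js/2}\,T_{t_j}\varphi_l(x)\Big).$$
These numbers sum to one over $l$, since $\sum_l\varphi_l=0$. By (12), the sum over $j$ is at most $\epsilon_n/|\mathcal H|$ in modulus. As $\varphi_l\ge-1/|\mathcal H|$, we obtain $W_s(l|x)\ge0$. We also obtain $W_s(\chi(x)|x)\ge1-\epsilon_n$ for $x\in\mathcal B_n$, which is the first claim.

Finally, (11) gives
$$\mathbb EW_s(l|w+N)-\frac1{|\mathcal H|}=(1-\epsilon_n)\,\mathbb E\varphi_l(w+N)\Big(1-\sum_j\lambda_je^{t_j(|w|^2-s)/2}\Big).$$
The second claim follows from (13) and $|\varphi_l|\le1$. ∎

### B. Proof of Lemma 7

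We use Cartan's minimum modulus theorem in the following form [13, Ch. I, Thm. 11]. Let $\psi$ be holomorphic on $|\zeta|\le2e\varrho$ with $\psi(0)=1$, and let $0<\eta\le3e/2$. Then, on $|\zeta|\le\varrho$ and outside a family of discs whose radii sum to at most $4\eta\varrho$,
$$\log|\psi(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta'|\le2e\varrho}|\psi(\zeta')|.$$

*1) First claim.* Suppose that $|L(w_0)|>e^{-M\nu}$, where $w_0=u+iv$ and $|w_0|\le M\sqrt\nu$. Apply the theorem to $\psi(\zeta)=L(w_0+\zeta v)/L(w_0)$, with $\varrho=2$ and $\eta=1/16$. The growth condition gives $\log\max|\psi|=O(\nu)$.

The exceptional discs have total diameter at most one, so they do not cover the segment $-i+[-1,1]$. On that segment, $w_0+\zeta v$ is real and has norm at most $2M\sqrt\nu$. Hence there is a real point $y_0$ with
$$|y_0|\le2M\sqrt\nu,\qquad|L(y_0)|\ge e^{-O(\nu)}.\tag{14}$$
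This contradicts the hypothesis if $M'$ is large.

*2) Second claim.* Suppose that $L$ is not $M$-small, and take $y_0$ as in (14). The set $\mathcal E$ has Lebesgue measure at least $e^{-\ell}$, and lies within distance $\varrho=(2M+\rho)\sqrt\nu$ of $y_0$. A sphere of radius $\varrho$ has area at most $e^{O(\nu)}$. By polar coordinates, some ray from $y_0$, with unit direction $\omega$, meets $\mathcal E$ in a set of length $\ell_0\ge e^{-\ell-O(\nu)}$.

Apply the theorem to $\psi(\zeta)=L(y_0+\zeta\omega)/L(y_0)$ with $\eta=\ell_0/(16\varrho)$. The exceptional discs cover at most length $\ell_0/2$ of the ray. At some point of $\mathcal E$, therefore,
$$\log|L|\ge-O(\nu)\Big(3+\log\frac{24e\varrho}{\ell_0}\Big)\ge-O\big(\nu(\nu+\ell)\big).$$
This contradicts the hypothesis if $M'$ is large.

*3) Third claim.* On the event $|\xi|\le(M'-M)\sqrt\nu$, both integrands are at most $e^{-M'\nu}$ in modulus. Everywhere, we have $|L(w+i\xi)|\le e^{gM^2\nu/2}$. If $\theta g<1$, we also have $|L(w+\xi)|\le e^{O(\nu)+g'|\xi|^2/2}$ for some $g'>g$ with $\theta g'<1$.

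By the Chernoff bound, the complementary event contributes at most $e^{O(\nu)-c'(M'-M)^2\nu}$ in either case. Here $c'>0$, and neither $c'$ nor the implied constant depends on $M'$. Taking $M'$ large completes the proof. ∎

## References

[1] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] S. Nitinawarat and P. Narayan, "Secret key generation for correlated Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] L. Zhou, "Multiple private key generation for continuous memoryless sources with a helper," arXiv:2009.02852, 2020.

[6] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

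[7] M. Hayashi and V. Y. F. Tan, "Equivocations, exponents, and second-order coding rates under various Rényi information measures," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] T.-H. Chou, V. Y. F. Tan and S. C. Draper, "The sender-excited secret key agreement model: Capacity, reliability and secrecy exponents," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] L. Luzzi, C. Ling and M. R. Bloch, "Optimal rate-limited secret key generation from Gaussian sources using lattices," arXiv:2206.10443, 2022.

[10] S. Nitinawarat and P. Narayan, "Perfect omniscience, perfect secrecy, and Steiner tree packing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[12] P. Cuff, "Soft covering with high probability," in *Proc. IEEE ISIT*, 2016.

[13] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1980.

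[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[15] F. Nazarov, M. Sodin and A. Volberg, "Local dimension-free estimates for volumes of sublevel sets of analytic functions," *Israel J. Math.*, vol. 133, 2003.

[16] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.
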